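\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\strips}{{\sf STRIPS}}
\newcommand{\pspace}{{\rm PSPACE}}
\newcommand{\ppoly}{{\rm P/poly}}
\newcommand{\A}{{\cal A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\rob}{rob}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\est}{est}

\title{On the Complexity of Case-Based Planning\\ under Random Changes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We analyze case-based planning when the number of changes is unbounded but
the changes are random. Suppose that each of $n$ unreliable operators of a
\strips\ domain is missing independently with probability $p$. Call an
instance robustly solvable if it still has a plan, with probability at least
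$2/3$, after each remaining unreliable operator is removed with probability
$\gamma$. If $\gamma/p$ is at least a constant greater than one, then for each
constant $\eps>0$ every domain has a polynomial-size library with which a
polynomial-time algorithm accepts all robustly solvable instances, while the
unsolvable instances it accepts have total probability at most $\eps$. No
bound on plan length is needed. For rational constants $\gamma<p$ and
$\eps=1/3$, no polynomial-size data structure achieves this for all domains,
unless $\pspace\subseteq\ppoly$. When only plans using at most $w$ unreliable
operators are allowed, and $p,\eps\leq 1/2$, we obtain a library of
$n(1/p)^{O(pw+\log(1/\eps))}$ cases and a planner that is never wrong: it
returns an optimal plan, reports that none exists, or, with probability at
most $\eps$, declines to answer. The term $pw$ is necessary for planners that
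return stored plans.
\end{abstract}

\section{Introduction}

A case-based planner keeps a library of solved instances and consults it when
a new instance arrives \cite{velo-94}. The approach is worthwhile if the
library answers many more instances than it stores. Worst-case analyses give
little support to this hope \cite{nebe-koeh-95,libe-04}.
Liberatore~\cite{libe-04} treated the library as a hint, which may be any data
structure of polynomial size, and proved two results about such hints. If the
new instance differs from a stored one in a constant number of conditions, a
table of all the possibilities decides plan existence. If the number of
differences is unbounded, no polynomial-size hint makes the problem tractable,
unless $\pspace\subseteq\ppoly$. The proof of the second result uses the
initial state to switch operators on and off.

The first result involves no generalization, since the table has an entry for
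every instance it answers. In this paper we show that a small collection of
these same tables does generalize, in every domain, to instances that are far
from all of their entries. The basic problem is the following.

\begin{description}
\item[{\sc Instance:}] a planning domain from which some operators are missing;
\item[{\sc Hint:}] a library of solved instances, built before the missing
operators are known;
\item[{\sc Question:}] is there a plan, and what does the best one cost?
\end{description}

We ask for two guarantees. The first holds for {\em every} instance, so that
the library can be trusted even when our model of the changes is wrong. The
second holds for {\em most} instances when each unreliable operator is missing
with probability $p$. A typical instance then has about $pn$ changes, where
$n$ is the number of unreliable operators.

Our first result makes no assumption on the domain or on the length of plans.
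A polynomial-size library gives an estimate of the optimal cost that is, for
most instances, at least the true optimum. For every instance, it is at most
the cost that can still be achieved with constant probability after further
operators are removed at a rate $\gamma$. This requires $\gamma$ to exceed $p$
by a constant factor, however close to one (Theorem~\ref{estimate} and
Corollary~\ref{robust}). The factor one is the threshold: for rational
constants $\gamma<p$, no polynomial-size hint gives the same guarantees unless
$\pspace\subseteq\ppoly$ (Theorem~\ref{threshold}).

Our second result removes the gap between the two guarantees when each allowed
plan depends on at most $w$ unreliable operators. For $p\leq 1/2$, a library of
$n(1/p)^{O(pw+\log(1/\eps))}$ cases solves the instance exactly with
probability $1-\eps$, and never gives a wrong answer on any instance
(Theorem~\ref{exact} and Corollary~\ref{models}). In particular, it certifies
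that a plan is optimal and that a plan does not exist. The exponent of
Liberatore's table is the total number of changes. Here it is governed by the
expected number $pw$ of changes that affect one plan, and this is necessary
for planners that return stored plans (Theorem~\ref{lower}). The positive
results also cover random changes to the initial state, negative
preconditions, and a class of correlated changes.

The difficulty lies in never being wrong. It follows from the work of Lovett,
Wu and Zhang on decision lists \cite{love-wu-zhan-20} that, for uniformly
random initial states and plans depending on $w$ conditions, $2^{O(w)}$ plans
include an optimal one for most instances. Such a library does not reveal when
it has missed a plan. For approximations that cannot miss one, the best bound
known to us is the $(w\log(1/\eps))^{O(w)}$ of Gopalan, Meka and Reingold
\cite{gopa-meka-rein-13}, for DNF formulas. We reduce it to $(2^w/\eps)^{O(1)}$
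by using formulas of depth three (Corollary~\ref{dnf}).

The upper bounds all come from one fact, Lemma~\ref{few}. Take a stored random
instance with somewhat more missing operators than the new one. It still has
many operators that the new instance lacks. Nevertheless, with probability
$1-\delta$, deleting only $O(\log(1/\delta))$ of {\em those} operators makes it
at least as costly as the new instance. The result of the deletion is an entry
of Liberatore's table for the stored instance.

\section{Preliminaries}

We use propositional \strips\ \cite{byla-94}. An instance consists of
conditions, operators, an initial state and a goal. Preconditions, effects and
goals may be positive or negative. A plan is a sequence of operators that is
executable from the initial state and achieves the goal.

A {\em family} is an instance together with a set $X$ of $n\geq 1$ {\em
variable} conditions, whose initial values may change. Everything else is
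fixed. A {\em partial state} is a consistent set of literals over $X$; it is
{\em complete} if it mentions every condition of $X$. Each complete state $I$
determines an instance of the family, which we identify with $I$.

A family is {\em guarded} if each variable condition is a positive
precondition of one operator and occurs nowhere else, and no operator has two
such preconditions. These operators are called {\em unreliable}, and one is
{\em missing} when its condition is false. This encoding of changes to the
operators is the one used in \cite{libe-04}.

In a given sequence of operators, each precondition and each goal literal is
either settled by an earlier effect or is a requirement on the initial state.
Therefore, if $P$ is a plan for some instance of the family, there is a partial
state $F(P)$ such that $P$ is a plan for $I$ exactly when $F(P)\subseteq I$.
Following Veloso~\cite{velo-94}, we call $F(P)$ the {\em footprint} of $P$.

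Each plan has a {\em cost} in $\mathbb{N}\cup\{\infty\}$ that does not depend
on $I$. Cost zero for all plans expresses plan existence. Length is another
possible cost, and infinite cost excludes a plan. For a partial state $\sigma$
let
\[
\opt(\sigma)=\min\{\mbox{cost of }P \mid F(P)\subseteq\sigma\},
\]
where the minimum of the empty set is $\infty$. Deleting literals from $\sigma$
cannot decrease $\opt(\sigma)$. A {\em case} is a pair
$\langle\sigma,\opt(\sigma)\rangle$, possibly accompanied by an optimal plan,
and a {\em library} is a collection of cases. In a guarded family footprints
are positive, so a case is just a solved instance: the one whose available
unreliable operators are given by the positive literals of $\sigma$. As in
\cite{libe-04}, the time spent building the library is not restricted.

Fix a number $p_\ell\in[0,1)$ for each literal $\ell$ over $X$, with
$p_\ell+p_{\neg\ell}\leq 1$. A random complete state $I$ is {\em admissible} if
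\[
\Pr[\ell\in I \mid \mbox{the values of all other variable conditions}]
\geq p_\ell
\]
for every $\ell$. Here and below we condition only on events of positive
probability. By averaging, the inequality also holds given the values of only
some of the other conditions. If $p_\ell+p_{\neg\ell}=1$ for all $\ell$, the
definition describes a single product distribution. If $p_\ell=p\leq 1/2$ for
all $\ell$, it includes every distribution obtained by drawing a state in an
arbitrary way and then flipping each variable condition independently with
probability $p$. Our libraries depend on the numbers $p_\ell$, but not on the
distribution.

Fix also $c\in(0,1)$, and define
\begin{equation}\label{odds}
a_\ell=\frac{c\,p_\ell}{1-p_\ell+c\,p_\ell},
\qquad\mbox{so that}\qquad
(1-p_\ell)\,a_\ell=c\,p_\ell\,(1-a_\ell).
\end{equation}
Thus the odds of $a_\ell$ are $c$ times those of $p_\ell$, and
$a_\ell\leq p_\ell$. A {\em random anchor} is a partial state $S$ that,
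independently for each $x\in X$, contains $x$ with probability $a_x$, contains
$\neg x$ with probability $a_{\neg x}$, and otherwise contains neither. For
$\eta\in(0,1]$, the {\em robust cost} of $I$ is
\[
\rob_\eta(I)=\min\{t\in\mathbb{N}\cup\{\infty\} \mid
\Pr_S[\opt(I\cap S)\leq t]\geq\eta\}.
\]
Clearly $\rob_\eta(I)\geq\opt(I)$. In a guarded family with $a_x=1-\gamma$,
intersecting with $S$ removes each remaining unreliable operator with
probability $\gamma$. The plan may be chosen after the removal.

\section{Results}

The {\em table} of radius $r$ of an anchor $S$ consists of the cases
$\langle S\setminus N,\opt(S\setminus N)\rangle$ for all $N\subseteq S$ with
$|N|\leq r$. It has at most $(n+1)^r$ entries. Given an instance $I$, we
retrieve the most costly entry whose deleted literals are all false in $I$:
\[
\val_S(I)=\max\{\opt(S\setminus N)\mid N\subseteq S\setminus I,\ |N|\leq r\}.
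\]
Every such entry contains $I\cap S$. Hence, for all $I$ and $S$,
\begin{equation}\label{sound}
\val_S(I)\leq\opt(I\cap S).
\end{equation}

Our aim is to show that $\val_S(I)\geq\opt(I)$ is likely even when $r$ is
small. We start from a concentration inequality. It is a variant of
Talagrand's one-sided inequality for the discrete cube \cite{tala-95}, and is
proved by his method of induction.

A collection $\A$ of partial states is {\em downward closed} if it contains all
subsets of its members. If it is also nonempty, $d(\sigma,\A)$ denotes the
least number of literals whose deletion from $\sigma$ gives a member of $\A$.
Given a condition $x$, the {\em sections} of $\A$ are collections of partial
states $\tau$ over the other conditions:
$\A_*=\{\tau\mid\tau\in\A\}$, and $\A_\ell=\{\tau\mid\tau\cup\{\ell\}\in\A\}$
for $\ell\in\{x,\neg x\}$. They are downward closed, and
$\A_\ell\subseteq\A_*$.

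\begin{lemma}\label{concentration}
Let $I$ be a random complete state and $S$ a random partial state over an
ordered set $Y$ of conditions. Suppose that there are numbers $b_\ell\geq 0$
such that, for every literal $\ell$,
\begin{align*}
\Pr[\ell\in I\mid I\mbox{ on the earlier conditions}]&\geq b_\ell,\\
\Pr[\ell\in S\mid S\mbox{ on the earlier conditions}]&\leq c\,b_\ell.
\end{align*}
Then $\Pr[I\in\A]\cdot\E[c^{-d(S,\A)}]\leq 1$ for every nonempty downward
closed $\A$.
\end{lemma}

\begin{proof}
The first hypothesis implies $b_\ell+b_{\neg\ell}\leq 1$. Let $R$ be a partial
state that contains each $\ell$ with probability $b_\ell$, independently for
different conditions, and let $\mu(\A)=\Pr[R\in\A]$. We can generate $R$ and
$I$ together, one condition at a time, so that $R\subseteq I$: with probability
$b_\ell$ we put $\ell$ in both, and with the remaining probability we put
nothing in $R$ and complete the conditional distribution of $I$. Thus
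$\Pr[I\in\A]\leq\mu(\A)$.

We prove $\mu(\A)\,\E[c^{-d(S,\A)}]\leq 1$ by induction on $|Y|$, for all $S$
satisfying the second hypothesis. If $Y$ is empty, both factors are one.
Otherwise, take sections at the first condition $x$, and let $u=\mu(\A_*)$,
measured over the remaining conditions. If $u=0$ then $\mu(\A)=0$. If $u>0$,
write $\mu(\A_\ell)=u(1-t_\ell)$ with $t_\ell\in[0,1]$, and let
$z=b_xt_x+b_{\neg x}t_{\neg x}$. Then $\mu(\A)=u(1-z)$.

Let $S'$ be the part of $S$ on the remaining conditions. Given the part of $S$
on $x$, the induction hypothesis applies to $S'$. If $S$ does not mention $x$,
then $d(S,\A)=d(S',\A_*)$, and the conditional expectation of $c^{-d(S,\A)}$ is
at most $1/u$. If $S$ contains $\ell\in\{x,\neg x\}$, we may delete $\ell$, so
$d(S,\A)\leq 1+d(S',\A_*)$. When $t_\ell<1$ we may also keep it, so
$d(S,\A)\leq d(S',\A_\ell)$. The conditional expectation is therefore at most
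$h_\ell/u$, where
\[
h_\ell=\min\{1/c,\ 1/(1-t_\ell)\}.
\]
Since $h_\ell(1-t_\ell)\leq 1$, we have
$h_\ell\leq 1+h_\ell t_\ell\leq 1+t_\ell/c$. As $\Pr[\ell\in S]\leq c\,b_\ell$,
it follows that $\E[c^{-d(S,\A)}]\leq(1+z)/u$. The product is at most
$(1-z)(1+z)\leq 1$.
\end{proof}

This lemma says that few deletions suffice, but not which literals are
deleted. For (\ref{sound}) they have to be false in $I$. We ensure this by
conditioning on the literals that $I$ and $S$ have in common.

\begin{lemma}\label{few}
If $I$ is admissible and $S$ is an independent random anchor, then
\[
\Pr[\val_S(I)<\opt(I)]\leq 2c^{r/2}.
\]
\end{lemma}

\begin{proof}
We prove the bound conditionally on each value $K$ of $I\cap S$. Let $Y$ be the
set of variable conditions not mentioned in $K$. Then $I\setminus K$ is a
complete state over $Y$, and $S\setminus K=S\setminus I$ is a partial state
over $Y$.

Take $x\in Y$ and $\ell\in\{x,\neg x\}$, and fix both $I$ and $S$ on all
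conditions other than $x$. Let $\pi\geq p_\ell$ be the probability of
$\ell\in I$ given the other values of $I$, in the original distribution. The
only further effect of conditioning on $K$ is that $S$ does not contain the
literal of $I$ on $x$. The conditional probabilities of $\ell\in I$ and of
$\ell\in S$ are thus, respectively,
\[
\alpha(\pi)=\frac{\pi(1-a_\ell)}{Z(\pi)},\qquad
\beta(\pi)=\frac{(1-\pi)a_\ell}{Z(\pi)},
\]
where $Z(\pi)=\pi(1-a_\ell)+(1-\pi)(1-a_{\neg\ell})>0$. The function $\alpha$
is nondecreasing, and $\beta=(1-\alpha)a_\ell/(1-a_{\neg\ell})$ is
nonincreasing. Put $b_\ell=\alpha(p_\ell)$. By (\ref{odds}),
$\beta(p_\ell)=c\,b_\ell$. Hence $\alpha(\pi)\geq b_\ell$ and
$\beta(\pi)\leq c\,b_\ell$. By averaging, $I\setminus K$ and $S\setminus K$
satisfy the hypotheses of Lemma~\ref{concentration}, given $K$.

Let $\delta=c^{r/2}$. Among the finitely many values of $\opt(I)$, let $t$ be
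the largest such that $\Pr[\opt(I)\geq t\mid K]\geq\delta$. Then
$\Pr[\opt(I)>t\mid K]<\delta$. The collection
$\A=\{\tau\mbox{ over }Y\mid\opt(K\cup\tau)\geq t\}$ is downward closed and
contains $I\setminus K$ with conditional probability at least $\delta$.
Lemma~\ref{concentration} and Markov's inequality give
\[
\Pr[d(S\setminus K,\A)>r\mid K]\leq c^r/\delta=\delta.
\]
With conditional probability at least $1-2\delta$, then, $\opt(I)\leq t$ and
some $N\subseteq S\setminus I$ of size at most $r$ satisfies
$\opt(S\setminus N)\geq t$. In this case $\val_S(I)\geq\opt(I)$.
\end{proof}

The bound does not depend on the size of the domain, on the length of plans, or
on the distance between $I$ and $S$. The only property of $\opt$ we have used
is that deleting literals cannot decrease it. We now combine several tables by
a vote.

\begin{theorem}\label{estimate}
Let $\eta\in(0,1]$ and $\eps\in(0,1/2]$, and let
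\[
M=\left\lceil\frac{12(n+2)}{\eta}\right\rceil,\qquad
r=\left\lceil\frac{2\ln(16/(\eta\eps))}{\ln(1/c)}\right\rceil.
\]
Every family, with any costs, has a library of $M$ tables of radius $r$ from
which a value $\est(I)$ can be computed in time polynomial in the size of the
library, such that:
\begin{enumerate}
\item $\est(I)\leq\rob_\eta(I)$ for every instance $I$;
\item $\Pr[\est(I)<\opt(I)]\leq\eps$ for every admissible distribution of $I$.
\end{enumerate}
The tables of $M$ independent random anchors have these properties with
probability at least $2/3$.
\end{theorem}

\begin{proof}
Given anchors $S_1,\ldots,S_M$, let $\est(I)$ be the
$\lceil\eta M/2\rceil$-th smallest of the values $\val_{S_i}(I)$. It is
computed by scanning the tables.

For a fixed $I$, let $e(I)=\Pr_S[\val_S(I)<\opt(I)]$, and call $I$ {\em typical}
if $e(I)\leq\eta/4$. Let $\delta=\eta\eps/8$, so that $2c^{r/2}\leq\delta$. By
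Lemma~\ref{few}, every admissible distribution satisfies
\begin{equation}\label{mean}
\E[e(I)]\leq 2\delta.
\end{equation}
(The spare factor two will be used in Theorem~\ref{pruned}.) By Markov's
inequality, $I$ is typical with probability at least $1-\eps$.

Draw the anchors independently. By the Chernoff bounds, each of the following
statements fails, for a fixed $I$, with probability at most $\exp(-\eta M/12)$:
\begin{itemize}
\item at least $\eta M/2$ anchors satisfy $\opt(I\cap S_i)\leq\rob_\eta(I)$;
\item if $I$ is typical, fewer than $\eta M/2$ anchors satisfy
$\val_{S_i}(I)<\opt(I)$.
\end{itemize}
Both hold for all $2^n$ instances except with probability
$2^{n+1}\exp(-n-2)<1/3$. The first, together with (\ref{sound}), gives
$\est(I)\leq\rob_\eta(I)$ for all $I$. The second gives $\est(I)\geq\opt(I)$
for all typical $I$.
\end{proof}

For constant $c$, $\eta$ and $\eps$, the library consists of $O(n)$ tables of
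constant radius. Let us state what this means for plan existence. An instance
of a guarded family is {\em $(\gamma,\eta)$-solvable} if it has a plan with
probability at least $\eta$ after each of its available unreliable operators is
removed independently with probability $\gamma$.

\begin{corollary}\label{robust}
Fix $\lambda>1$, $\eta\in(0,1]$ and $\eps\in(0,1/2]$. For every guarded family
and all $p>0$ and $\gamma<1$ with $\gamma\geq\lambda p$, there is a
polynomial-size library of solved instances with which a polynomial-time
algorithm has the following properties:
\begin{enumerate}
\item[(a)] it accepts every $(\gamma,\eta)$-solvable instance;
\item[(b)] if the unreliable operators are missing independently with
probability $p$, the probability that the instance has no plan and is accepted
is at most $\eps$.
\end{enumerate}
The polynomials depend only on $\lambda$, $\eta$ and $\eps$.
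\end{corollary}

\begin{proof}
Give all plans cost zero. Set $p_x=1-p$ and $p_{\neg x}=0$ for $x\in X$, and
$c=p(1-\gamma)/(\gamma(1-p))$. Then $c\leq 1/\lambda$ and $a_x=1-\gamma$. Apply
Theorem~\ref{estimate}, and accept when $\est(I)=0$.
\end{proof}

The proof gives (b) for every distribution in which each unreliable operator is
missing with probability at most $p$ given the status of the others. The
corollary says nothing about instances that are solvable but not
$(\gamma,\eta)$-solvable, so one would like $\gamma$ to be as small as possible.
The next theorem shows that it cannot be less than $p$, whatever is stored.

We use the generator of Babai, Fortnow, Nisan and Wigderson
\cite{baba-etal-93}, applied to a \pspace-complete language; see
\cite{kliv-melk-02,alle-etal-06} for this form of their result. {\em There are
maps $G_m$ from $\lceil m^{1/4}\rceil$ bits to $m$ bits, computable in
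polynomial space, with the following property: if polynomial-size circuits
distinguish the output of $G_m$ on a random seed from a uniform string, with
advantage at least $1/2$ for all large $m$, then $\pspace\subseteq\ppoly$.}

\begin{theorem}\label{threshold}
Fix rational numbers $0<\gamma<p<1$. Suppose that every guarded family has a
polynomial-size data structure with which a fixed polynomial-time algorithm
satisfies (a) and (b) for $\eta=2/3$ and $\eps=1/3$. Then
$\pspace\subseteq\ppoly$.
\end{theorem}

\begin{proof}
Given $m$, let $n=\lfloor\sqrt m\rfloor$. Read the first $n^2$ bits of
$y\in\{0,1\}^m$ as $n$ integers of $n$ bits, and let
$H(y)\subseteq\{1,\ldots,n\}$ be the set of positions of those that are at least
$p2^n$. For uniform $y$, the distribution of $H(y)$ is within statistical
distance $n2^{-n}$ of that of a set omitting each element independently with
probability $p$. Call a set {\em large} if it has at least $(1-p)n/2$ elements,
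and let ${\cal H}$ consist of the large sets of the form $H(G_m(s))$. Then
$|{\cal H}|\leq 2^{O(\sqrt n)}$. For $J\subseteq\{1,\ldots,n\}$ define
\[
f(J)=1\quad\Longleftrightarrow\quad
|H\setminus J|\leq\frac{\gamma+p}{2}\,|H|\ \mbox{ for some }H\in{\cal H}.
\]
This function is monotone and computable in polynomial space.

We build a guarded family of polynomial size. During an input phase, the $i$-th
unreliable operator sets the $i$-th bit of an initially zero tape. A reliable
operator ends this phase. Other reliable operators then simulate a
polynomial-space machine for $f$, as in \cite{byla-94}, and the goal is that the
machine accepts. If $J$ is the set of available unreliable operators, a plan
exists exactly when $f$ is one on some subset of $J$, that is, when $f(J)=1$.

Let $H\in{\cal H}$. Removing each element of $H$ with probability $\gamma$
removes more than a fraction $(\gamma+p)/2$ of them with probability
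$\exp(-\Omega(n))$. For large $m$, the instance $H$ is therefore
$(\gamma,2/3)$-solvable, and is accepted.

Now let $J$ omit each element independently with probability $p$. For each
$H\in{\cal H}$, the inequality defining $f(J)$ holds with probability
$\exp(-\Omega(n))$. By the union bound, $J$ has a plan with probability $o(1)$.
It is therefore rejected with probability at least $2/3-o(1)$. It is also large
with probability $1-o(1)$.

Consider the circuit that contains the family and its data structure, and
outputs one on $y$ when $H(y)$ is large and is rejected. It has polynomial size.
For large $m$, it outputs zero on every output of $G_m$, and outputs one on a
uniform string with probability at least $2/3-o(1)$. Hence
$\pspace\subseteq\ppoly$.
\end{proof}

The assumption cannot be weakened: if $\pspace\subseteq\ppoly$, a circuit for
plan existence is a suitable data structure.

We next turn to exact answers. These require a small $\eta$, hence a large
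radius, so we first show that most entries of a table can be discarded. The
following lemma is a version of decision list compression. For the uniform
distribution, a bound of this kind is due to Lovett, Wu and Zhang
\cite{love-wu-zhan-20}. Like theirs, our proof compares the instance with a
sparser random partial state.

\begin{lemma}\label{list}
Suppose that $p_\ell\geq p>0$ for all literals. Let $T_1,\ldots,T_k$ be partial
states with at most $r$ literals each, and let $\delta>0$. There is a set
$\Lambda$ of at most $(2/p)^{2r}/\delta$ indices such that, for every admissible
$I$, the probability that the least $i$ with $T_i\subseteq I$ exists and is not
in $\Lambda$ is at most $\delta$.
\end{lemma}

\begin{proof}
Let $R$ be a partial state that contains each literal with probability $p/2$,
independently for different conditions. We claim that
$\Pr[I\in\A]\leq\Pr[R\in\A]^2$ for every downward closed $\A$ and admissible
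$I$. This is clear when there are no conditions. Otherwise, take sections at a
condition $x$, and write their probabilities under $R$ as $u$ and $u(1-t_\ell)$,
with $t_\ell\in[0,1]$. Let $t=t_x+t_{\neg x}$. Given the value of $x$, the rest
of $I$ is admissible. By induction,
\[
\Pr[I\in\A]\leq\sum_{\ell\in\{x,\neg x\}}\Pr[\ell\in I]\,u^2(1-t_\ell)^2
\leq u^2(1-pt)\leq u^2(1-pt/2)^2,
\]
and the last expression is $\Pr[R\in\A]^2$.

Let $\A_i$ consist of the partial states $\tau$, over the conditions not
mentioned in $T_i$, such that $T_i\cup\tau$ contains no $T_j$ with $j<i$. Let
$q_i$ be the probability that the restriction of $R$ to these conditions is in
$\A_i$. The probability that $T_i$ is the first member of the list contained in
$R$ is $(p/2)^{|T_i|}q_i$. These events are disjoint, so
$\sum_i q_i\leq Q$, where $Q=(2/p)^r$. By the claim, applied conditionally on
$T_i\subseteq I$, the probability that $T_i$ is the first member contained in $I$
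is at most $q_i^2$.

Let $\Lambda=\{i\mid q_i\geq\delta/Q\}$. Then $|\Lambda|\leq Q^2/\delta$ and
$\sum_{i\notin\Lambda}q_i^2\leq\delta$.
\end{proof}

\begin{theorem}\label{pruned}
If $c$ is fixed and $p_\ell\geq p>0$ for all literals, properties 1 and 2 of
Theorem~\ref{estimate} can be obtained from a library of
$n\,(1/p)^{O(\log(1/(\eta\eps)))}$ cases, in time polynomial in its size.
\end{theorem}

\begin{proof}
Take $M$, $r$ and $\delta$ as in the proof of Theorem~\ref{estimate}. For every
possible anchor $S$, list the sets $N\subseteq S$ of size at most $r$ in
nonincreasing order of $\opt(S\setminus N)$. Associate with $N$ the partial state
formed by the negations of its literals. It is contained in $I$ exactly when
$N\subseteq S\setminus I$, so the first one contained in $I$ determines
$\val_S(I)$.

Keep only the entries selected by Lemma~\ref{list} and the entry $N=\emptyset$,
and let $\val'_S(I)$ be the value retrieved from them. Then
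$\val'_S\leq\val_S$, so (\ref{sound}) still holds. For every $S$ and admissible
$I$, the two values differ with probability at most $\delta$. With
Lemma~\ref{few}, this gives (\ref{mean}) for $\val'$. The proof of
Theorem~\ref{estimate} uses only these two inequalities. The library has at most
$M(1+(2/p)^{2r}/\delta)$ cases, which is within the stated bound because
$p\leq 1/2$.
\end{proof}

If every allowed plan has some chance of working, the robust cost coincides with
the optimal cost for a suitable $\eta$. The estimate is then a lower bound on the
optimum of every instance, and can be used as a certificate.

\begin{theorem}\label{exact}
Suppose that $p_\ell\geq p>0$ for all literals, and that every plan $P$ of finite
cost satisfies $\prod_{\ell\in F(P)}p_\ell\geq\theta$, where $\theta\in(0,1]$.
For each $\eps\in(0,1/2]$ there are a library of
\[
n\,(1/p)^{O(\log(1/(\theta\eps)))}
\]
cases with their plans, and a deterministic planner running in time polynomial in
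the size of the library, such that:
\begin{enumerate}
\item on every instance, the planner returns an optimal plan, correctly reports
that no plan of finite cost exists, or declines to answer;
\item under every admissible distribution, it declines with probability at most
$\eps$.
\end{enumerate}
\end{theorem}

\begin{proof}
We first remove ties. For each footprint of a plan of finite cost, keep one
cheapest plan with that footprint. Sort the kept plans by cost, replace the cost
of each by its position, and give infinite cost to all other plans. An instance
has a plan of finite cost before this change exactly when it has one afterwards,
and in that case the new optimal plan is also optimal for the old costs.

Let $c=1/2$ and $\eta=\theta^2$. Since $a_\ell=p_\ell/(2-p_\ell)\geq p_\ell^2$,
a random anchor contains any given footprint of a plan of finite cost with
probability at least $\eta$. Applying this to the optimal plan of $I$ gives
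$\rob_\eta(I)=\opt(I)$; the equality is trivial if $\opt(I)=\infty$. Take the
library of Theorem~\ref{pruned}, and store with each case its optimal plan and
the footprint of that plan. We have $\est(I)\leq\opt(I)$ for every $I$, with
equality except with probability $\eps$.

If $\est(I)=\infty$, the planner reports that there is no plan, which is correct.
Otherwise, $\est(I)$ is the value of a stored case, and thus the cost of a stored
plan $P$. If $F(P)\subseteq I$, the planner returns $P$, which is optimal because
$\est(I)\leq\opt(I)$. If not, it declines. Since distinct plans have distinct
finite costs, it does not decline when $\est(I)=\opt(I)$.
\end{proof}

\begin{corollary}\label{models}
Suppose that only plans whose footprints have at most $w$ literals are allowed,
and let $p,\eps\in(0,1/2]$. A planner that is never wrong, and declines with
probability at most $\eps$, can be obtained from:
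\begin{enumerate}
\item $n(1/p)^{O(pw+\log(1/\eps))}$ cases, if the family is guarded and the
unreliable operators are missing independently with probability $p$;
\item $n(2^w/\eps)^{O(1)}$ cases, for any family and constant $p$, if the
instance results from an arbitrary unknown state by flipping each variable
condition independently with probability $p$.
\end{enumerate}
\end{corollary}

\begin{proof}
For the first claim take $p_x=1-p$, $p_{\neg x}=p$ and
$\theta=(1-p)^w\geq 4^{-pw}$. For the second take $p_\ell=p$ for all literals,
and $\theta=p^w$.
\end{proof}

The first claim applies, for example, to the search for a shortest plan among
those of length at most $w$, even if all operators are unreliable. In the second,
one library serves all $2^n$ choices of the unperturbed state, and it has
polynomially many cases if $w=O(\log n)$ and $1/\eps$ is polynomial. We now show
that the term $pw$ in the first claim is necessary.

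\begin{theorem}\label{lower}
Let $p\leq 1/2$ and $pw\geq 12$. There is a guarded family in which every
footprint has $w$ literals, with the following property. If the unreliable
operators are missing independently with probability $p$, any set of plans that
lacks a shortest plan of a solvable instance with probability at most $1/4$ has
at least $(1/p)^{pw/2}$ members.
\end{theorem}

\begin{proof}
The state holds a position $i\leq n$ and a counter $t\leq w$, both initially
zero. The goal is $t=w$. While $i<n$ and $t<w$, the position can be increased by
one in two ways: by the $(i+1)$-th unreliable operator, which must be followed by
a reliable operator that increments $t$; or by a forced chain of $w-t$ reliable
operators. Choose $n$ so large that a plan exists with probability at least
$3/4$.

The plan that uses the unreliable operators $i_1<\cdots<i_w$ has length
$2w+\sum_{j}(i_j-j)$. The unique shortest plan therefore uses the first $w$
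available ones. A given plan is the shortest with probability $(1-p)^wp^k$, where
$k=i_w-w$.

For the shortest plan, $k$ is at least the number of missing operators among the
first $w$. By the Chernoff bound, this number is at most $pw/2$ with probability
at most $\exp(-pw/8)<1/4$. The given set contains the shortest plan with
probability at least $1/2$, so its members with $k>pw/2$ account for probability
at least $1/4$. Each accounts for at most $\exp(-pw)\,p^{pw/2}\leq p^{pw/2}/4$.
\end{proof}

The instances that have a plan are described by a DNF formula whose terms are the
footprints. Lemmas~\ref{few} and~\ref{list} apply to arbitrary DNF formulas, and
give a result that is independent of planning.

\begin{corollary}\label{dnf}
For every DNF formula $f$ of width $w\geq 1$ and every $\eps\in(0,1/2]$, there is
a disjunction $g$ of CNF formulas, of total size $(2^w/\eps)^{O(1)}$, such that
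$f$ implies $g$ and the two differ on at most a fraction $\eps$ of the
assignments.
\end{corollary}

\begin{proof}
We may assume that $f$ is satisfiable. By Theorem~1.1 of
\cite{gopa-meka-rein-13}, $f$ implies a DNF formula $f'$ of width $w$, with
$k\leq(w\log(2/\eps))^{O(w)}$ terms, that differs from it on at most a fraction
$\eps/2$ of the assignments. Let $\opt(\sigma)$ be zero if $\sigma$ contains a
term of $f'$, and $\infty$ otherwise. Take $p_\ell=c=1/2$, so that $a_\ell=1/3$.
Let $M=\lceil 3^w\ln(4k)\rceil$, $\delta=\eps/(8M)$ and
$r=\lceil 2\log_2(2/\delta)\rceil$.

Draw $M$ anchors, and prune their tables as in Theorem~\ref{pruned} with these
values of $r$ and $\delta$. For an anchor $S$, let $g_S$ be the conjunction of
the clauses $\bigvee_{\ell\in N}\ell$ over the kept sets $N$ with
$\opt(S\setminus N)=\infty$. Thus $g_S$ is false in $I$ exactly when
$\val'_S(I)=\infty$. Let $g$ be the disjunction of the $M$ formulas $g_S$. Its
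size is $O(Mr16^r/\delta)=(2^w/\eps)^{O(1)}$.

With probability at least $3/4$, each term of $f'$ is contained in some anchor,
and then $f'$ implies $g$ by (\ref{sound}). By Lemmas~\ref{few} and~\ref{list},
the expected fraction of assignments satisfying $g$ but not $f'$ is at most
$2\delta M=\eps/4$. This fraction is thus at most $\eps/2$ with probability at
least $1/2$. Some choice of the anchors has both properties.
\end{proof}

\section{Conclusions}

We have shown that tables of nearby instances carry information about distant
ones. In every guarded family, a linear number of tables of constant radius
separates all robustly solvable instances from all but a small probability mass
of the unsolvable ones, provided that robustness is measured at a rate a constant
factor above the rate of the changes. Below that rate, no polynomial-size hint
does so unless $\pspace\subseteq\ppoly$. When footprints are bounded, a pruned
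version of the same library gives optimal plans and certifies unsolvability
without ever being wrong. Liberatore~\cite{libe-04} asked how his positive result
extends to the specific information that case-based planners store. For random
changes, the libraries above need only solved cases and, if plans are to be
returned, the plans and their footprints.

We close with a comparison to related work. Nebel and Koehler
\cite{nebe-koeh-95} and de Haan, Roub\'\i\v{c}kov\'a and Szeider
\cite{haan-etal-13} studied the worst-case cost of modifying a given plan.
Bylander~\cite{byla-96} analyzed plan modification when the operators themselves
are drawn at random. In our setting the domain is arbitrary and only the changes
are random.

Random anchors resemble the random subgraphs that Weimann and Yuster
\cite{weim-yust-13} use for shortest paths with failing edges. Their method needs
a stored subgraph that avoids all the failures, and so its size grows
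exponentially with their number. Lemma~\ref{few} shows that only a few of the
failures have to be avoided when they are random. The idea of completing a random
set with a small part of a second set also underlies the work of Alweiss, Lovett,
Wu and Zhang on sunflowers \cite{alwe-etal-21} and that of Park and Pham on
thresholds \cite{park-pham-24}.

The principle that a monotone property either has a sharp threshold or is
governed by small sets goes back to Friedgut and Bourgain \cite{frie-99}. Liu and
Meng \cite{liu-meng-26}, and then Filmus and Minzer \cite{film-minz-26}, proved
that monotone functions of bounded influence are close on average to narrow DNF
formulas, with a width bound exponential in a power of $1/\eps$. Our results need
a gap between two rates instead of a bound on the influence. In exchange, one of
their guarantees holds for every instance, and the radius is logarithmic in
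$1/(\eta\eps)$. It is this logarithm that allows $\eta$ to be exponentially small
in Theorem~\ref{exact}.

Two questions remain open: what happens at the threshold $\gamma=p$, and whether
a library that is never wrong must have a larger constant in the exponent of its
size than one that may miss plans.

\end{document}
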